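# Strong convergence without an anchor: towed iterative methods for infinite families of monotone operators, and the limits of Fejér monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Proximal and projection iterations are Fejér monotone but may fail to converge in norm. The Halpern, hybrid and shrinking projection methods restore norm convergence by returning to a fixed anchor at every step. We give a different remedy. In a uniformly convex Banach space, a small explicit correction makes an iteration converge in norm whenever its uncorrected steps do not increase the distance to some fixed, unknown point. The number of stored vectors tends to infinity, as slowly as desired. In a uniformly convex and uniformly smooth space, the same correction finds a common zero of countably many maximal monotone operators, when one exists, with one resolvent per step and no projection.

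In a Hilbert space, for any $\varepsilon\in(0,1)$, an implicit form of the correction satisfies $\|x_k-z\|^2\le(1+\varepsilon)\|x_n-z\|^2$ for all solutions $z$ and all $k\ge n$, and it converges linearly under an error bound. The factor $1+\varepsilon$ cannot be replaced by $1$. In every infinite-dimensional uniformly convex and uniformly smooth space, no deterministic method using resolvents, values and subgradients is both Fejér monotone for the Lyapunov functional and strongly convergent to a minimizer for all continuous convex functions that have one. Applications to convex minimization, variational inequalities and fixed point problems are given.

**Keywords:** Lyapunov functional; Monotone operators; Fejér monotonicity; Strong convergence; Shrinking iterative methods; Convex minimization problems; Variational inequalities

## 1 Introduction

All spaces in this paper are real. Unless stated otherwise, $E$ is a uniformly convex and uniformly smooth Banach space, $J:E\to E^*$ is its normalized duality mapping, and $H$ is a Hilbert space. We write $a_+=\max\{a,0\}$. The Lyapunov functional of $E$ is

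$$\varphi(z,x)=\|z\|^2-2\langle z,Jx\rangle+\|x\|^2,$$

which equals $\|z-x\|^2$ in $H$. For a non-empty closed convex set $C$, the minimizers over $C$ of $\|\cdot-x\|$ and $\varphi(\cdot,x)$ are denoted by $P_Cx$ and $\Pi_Cx$. The resolvent of a maximal monotone operator $A:E\to2^{E^*}$ is $Q_r^A=(J+rA)^{-1}J$, where $r>0$.

A sequence $\{x_n\}$ is *Fejér monotone* with respect to a set $Z$ if

$$\varphi(z,x_{n+1})\le\varphi(z,x_n),\qquad z\in Z,\ n\in\mathbb N. \tag{1.1}$$

The basic example, with $Z=A^{-1}0\ne\emptyset$, is the proximal point algorithm

$$x_{n+1}=Q^A_{r_n}x_n,\qquad \inf_n r_n>0. \tag{1.2}$$

In 1976, Rockafellar [1] proved its weak convergence in $H$. In 2004, Kamimura et al. [2] obtained weak convergence in $E$ when $J$ is weakly sequentially continuous. Güler [3] showed that strong convergence can fail. Counterexamples are also known for averaged iterations [4], alternating projections [5] and the Douglas–Rachford algorithm [6], and passing to Cesàro means does not remove the difficulty [7]. Each of these examples concerns a particular algorithm.

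The standard remedies use an *anchor*, a fixed vector that enters every step. Following Halpern [8], Kohsaka and Takahashi [9] considered

$$x_{n+1}=J^{-1}\bigl[\alpha_nJx_1+(1-\alpha_n)JQ^A_{r_n}x_n\bigr],\qquad \alpha_n\to0,\quad \sum_n\alpha_n=\infty. \tag{1.3}$$

The hybrid methods of [10, 11] and the weak-to-strong principle of Bauschke and Combettes [12], which go back to Haugazeau, project $x_1$ onto the intersection of two half-spaces. The shrinking method of Takahashi et al. [13] projects it onto a decreasing sequence of sets.

In 2020, Wei et al. [14] treated two infinite families of maximal monotone operators with common zero set $Z$. They built closed convex sets $Z\subset Q_{n+1}\subset C_{n+1}\subset Q_n$ and allowed many choices of the points $w_n\in C_{n+1}$ and $x_{n+1}\in Q_{n+1}$. Their Corollaries 3.5–3.7 show that $x_n\to P_Zx_1$ when either one of the unanchored choices

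$$w_n=\Pi_{C_{n+1}}x_n,\qquad x_{n+1}=\Pi_{Q_{n+1}}w_n \tag{1.4}$$

is made, provided the other point is an exact or approximate projection of $x_1$. They do not treat the case in which both choices are made. That case is Fejér monotone, and it raises two questions. Can any method be both Fejér monotone and strongly convergent? If not, how much of (1.1) has to be given up?

The purpose of this paper is to answer both questions.

1. In infinite-dimensional $E$, every deterministic Fejér monotone method based on resolvents, values and subgradients fails on some convex minimization problem (Theorem 3.10). In particular, the case (1.4) fails.
2. An arbitrarily small relaxation of (1.1) suffices, and no anchor is needed. We let the iterate tow light auxiliary points on slack strings whose lengths tend to zero. In a uniformly convex space this forces norm convergence (Theorem 3.1), and in $E$ it finds common zeros of infinite families (Theorem 3.2).
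3. In $H$, an implicit form of the correction loses only a factor $1+\varepsilon$ in (1.1), over any number of steps (Theorem 3.6). If $\dim H\ge3$, no deterministic method of the above kind that always converges to $P_Zx_1$ admits any finite factor (Theorem 3.13).

Several ingredients have earlier sources. Each auxiliary point follows the play operator of hysteresis theory [15], that is, Moreau's catching-up scheme [16] for a moving ball. The proof that it has a path of finite length is in the spirit of Moreau's theorem [17] on fixed point sets with interior. Dry friction with a fixed threshold was used in [18] to obtain paths of finite length that end at approximate solutions. Here the friction acts between the iterate and the auxiliary points, at all scales, and the limit is an exact solution. The negative results use a resisting oracle in the sense of [19] and cones modelled on that of [5].

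## 2 Preliminaries

**Lemma 2.1** ([20]) *The space $E^*$ is uniformly convex, $J$ is a bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. If $A$ is maximal monotone, then its graph is norm closed, $A^{-1}0$ is closed and convex, and $Q^A_rx$ is the unique $y$ with $Jx-Jy\in rAy$.*

**Lemma 2.2** ([11]) *If $\varphi(x_n,y_n)\to0$ and one of the two sequences is bounded, then $x_n-y_n\to0$.*

**Lemma 2.3** ([9, 11]) *The inequality $\varphi(z,y)+\varphi(y,x)\le\varphi(z,x)$ holds if $y=Q_r^Ax$ and $z\in A^{-1}0$. It also holds if $y=\Pi_Cx$ and $z\in C$.*

**Lemma 2.4** ([21]) *Let $X$ be a uniformly convex Banach space and $r>0$. There is a strictly increasing convex function $g:[0,2r]\to[0,\infty)$ with $g(0)=0$ such that*

$$\|(1-t)u+ts\|^2\le(1-t)\|u\|^2+t\|s\|^2-t(1-t)g(\|s-u\|)$$

*whenever $\|u\|,\|s\|\le r$ and $t\in[0,1]$.*

**Lemma 2.5** ([22]) *Every infinite-dimensional Banach space has a proper closed subspace with a normalized Schauder basis $\{\xi_i\}_{i\ge1}$. The coefficient functionals of this basis are uniformly bounded.*

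## 3 Iterative algorithms and their limits

### 3.1 Iterative algorithms

For the rest of the paper, fix $\varepsilon\in(0,1)$, positive numbers $\mu_j$ and $\rho_j$, and a non-decreasing sequence of positive integers $m_n$, such that

$$\prod_{j=1}^\infty(1+\mu_j)\le1+\varepsilon,\qquad \rho_j\to0,\qquad m_n\to\infty.$$

One possible choice is $\mu_j=\varepsilon2^{-j-1}$, $\rho_j=2^{-j}$ and $m_n=\lceil\log_2(n+1)\rceil$. Note that $\sum_j\mu_j\le\varepsilon$. Put

$$\pi_n=\prod_{j\le m_n}(1+\mu_j),\qquad S_\rho h=\Bigl(1-\frac{\rho}{\|h\|}\Bigr)_+h,\qquad S_\rho0=0.$$

Let $X$ be a Banach space. Suppose that at step $n$ some procedure proposes to move from $x_n$ to $y_n$. The *towed iteration* is

$$\begin{cases}
x_1\in X,\qquad u_{1,j}=x_1\quad(j\in\mathbb N),\\
d_{n,j}=S_{\rho_j}(s_n-u_{n,j})\quad(j\le m_n),\\
x_{n+1}=y_n-\sum_{j\le m_n}\mu_jd_{n,j},\\
u_{n+1,j}=u_{n,j}+d_{n,j}\quad(j\le m_n),\\
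u_{n+1,j}=x_{n+1}\quad(j>m_n).
\end{cases} \tag{3.1}$$

Here either $s_n=y_n$ for all $n$ (the *explicit rule*) or $s_n=x_{n+1}$ for all $n$ (the *implicit rule*). We use the implicit rule only in Hilbert spaces, where Lemma 3.5 shows that it is well defined. Only $m_n$ auxiliary vectors need to be stored at step $n$.

**Theorem 3.1** *Let $X$ be a uniformly convex Banach space. Let $F=\|\cdot-a\|^2+\ell$, where $a\in X$ and $\ell$ is a continuous affine function, and assume $F\ge0$. Suppose that (3.1) holds and that*

$$\eta:=\sum_{n=1}^\infty\bigl(F(y_n)-F(x_n)\bigr)_+<\infty.$$

*Put $\gamma_n=(F(x_n)-F(y_n))_+$. Then:*

(a) *$\{x_n\}$ and $\{y_n\}$ converge strongly to the same point, and $x_{n+1}\in\operatorname{conv}\{x_1,y_1,\dots,y_n\}$;*

(b) *$F(x_n)+\sum_{k<n}\gamma_k\le(1+\varepsilon)(F(x_1)+\eta)$ for all $n$;*

(c) *$\sum_{n}\bigl(F(x_{n+1})-F(x_n)\bigr)_+\le(\varepsilon F(x_1)+\eta)/(1-\varepsilon)$.*

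The iteration does not use $F$, and the proposals $y_n$ are otherwise arbitrary.

*Proof* We divide the proof into five steps. Unless indicated otherwise, sums over $j$ at step $n$ run over $j\le m_n$.

**Step 1.** The correction consists of convex combinations.

Write $d_{n,j}=t_{n,j}(s_n-u_{n,j})$, where $t_{n,j}\in[0,1)$ is the scalar in the definition of $S_{\rho_j}$, and $t_{n,j}=0$ if $d_{n,j}=0$. For $j\le m_n$,

$$u_{n+1,j}=(1-t_{n,j})u_{n,j}+t_{n,j}s_n,\qquad \|s_n-u_{n+1,j}\|\le\rho_j, \tag{3.2}$$

with equality in the last relation when $t_{n,j}>0$. Let $\tau_n=\sum_j\mu_jt_{n,j}\le\varepsilon$. The explicit and implicit rules read, respectively,

$$x_{n+1}=(1-\tau_n)y_n+\sum_j\mu_jt_{n,j}u_{n,j},\qquad (1+\tau_n)x_{n+1}=y_n+\sum_j\mu_jt_{n,j}u_{n,j}.$$

By induction, $x_{n+1}$ and all $u_{n+1,j}$ lie in $\operatorname{conv}\{x_1,y_1,\dots,y_n\}$. For both rules, the convexity of $F$ gives

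$$F(x_{n+1})\le F(y_n)+\sum_j\mu_jt_{n,j}\bigl(F(u_{n,j})-F(s_n)\bigr). \tag{3.3}$$

**Step 2.** Assertion (b) holds.

Define

$$V_n=F(x_n)+\sum_j\mu_jF(u_{n,j}),$$

$$\Delta_{n,j}=(1-t_{n,j})F(u_{n,j})+t_{n,j}F(s_n)-F(u_{n+1,j})\ge0.$$

Let $\eta_n=(F(y_n)-F(x_n))_+$. By (3.3),

$$V_n':=F(x_{n+1})+\sum_j\mu_jF(u_{n+1,j})\le V_n+\eta_n-\gamma_n-\sum_j\mu_j\Delta_{n,j}.$$

The auxiliary points with $m_n<j\le m_{n+1}$ start at $x_{n+1}$. Since $F\ge0$, it follows that $V_{n+1}\le(\pi_{n+1}/\pi_n)V_n'$. As $1\le\pi_n\le1+\varepsilon$, we obtain

$$\frac{V_{n+1}}{\pi_{n+1}}\le\frac{V_n}{\pi_n}+\eta_n-\frac{1}{1+\varepsilon}\Bigl(\gamma_n+\sum_j\mu_j\Delta_{n,j}\Bigr). \tag{3.4}$$

Now $V_1/\pi_1\le F(x_1)$ and $F(x_n)\le(1+\varepsilon)V_n/\pi_n$. Summing (3.4) proves (b). It also shows that $\sum_{n:\,m_n\ge j}\Delta_{n,j}<\infty$ for each $j$.

**Step 3.** Each sequence $\{u_{n,j}\}_n$ converges strongly.

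By (b), the sequence $\{F(y_n)\}$ is bounded. The sublevel sets of $F$ are bounded, so Step 1 shows that all points of the iteration lie in a ball of some radius $r$ about $a$. If $t_{n,j}>0$, then $\rho_j<2r$, and Lemma 2.4, the convexity of $g$ and (3.2) give

$$\Delta_{n,j}\ge t_{n,j}(1-t_{n,j})g(\|s_n-u_{n,j}\|)\ge t_{n,j}\,g\bigl((1-t_{n,j})\|s_n-u_{n,j}\|\bigr)=t_{n,j}\,g(\rho_j).$$

Set $t_{n,j}=0$ for $j>m_n$. Then $\sum_nt_{n,j}<\infty$ for every $j$. Since $\|u_{n+1,j}-u_{n,j}\|\le2rt_{n,j}$ as soon as $m_n\ge j$, the claim follows.

**Step 4.** Assertion (a) holds.

By (3.2) and Step 3, we have $\limsup_{k,n\to\infty}\|s_k-s_n\|\le2\rho_j$ for every $j$. Hence $\{s_n\}$ is a Cauchy sequence. Moreover,

$$\|x_{n+1}-y_n\|\le2r\sum_{j=1}^\infty\mu_jt_{n,j}\to0$$

by dominated convergence. As $s_n$ is either $y_n$ or $x_{n+1}$, (a) follows.

**Step 5.** Assertion (c) holds.

Fix $N$, and consider the finite sequence

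$$F(x_1),\ F(y_1),\ F(x_2),\ \dots,\ F(y_N),\ F(x_{N+1}).$$

Let $U$ be the sum of its increases and $D$ the sum of its decreases. Then $D\le F(x_1)+U$.

Fix $j\le m_N$, and let $n_0$ be the first $n$ with $m_n\ge j$, so that $u_{n_0,j}=x_{n_0}$. Put $\sigma_{n_0-1}=F(x_{n_0})$ and $\sigma_n=F(s_n)$ for $n_0\le n\le N$. These numbers form a subsequence of the sequence above, so $\sum_{n=n_0}^N(\sigma_{n-1}-\sigma_n)_+\le D$. Let

$$h_n=(F(u_{n,j})-\sigma_n)_+,\qquad k_n=(F(u_{n+1,j})-\sigma_n)_+.$$

Then $k_{n_0-1}=0$ and $h_n\le k_{n-1}+(\sigma_{n-1}-\sigma_n)_+$. By convexity, $k_n\le(1-t_{n,j})h_n$. Therefore

$$t_{n,j}h_n\le k_{n-1}-k_n+(\sigma_{n-1}-\sigma_n)_+,$$

and $\sum_{n=n_0}^Nt_{n,j}h_n\le D$. Multiply by $\mu_j$, sum over $j$ and use (3.3). This gives

$$U\le\eta+\varepsilon D\le\eta+\varepsilon(F(x_1)+U).$$

The $N$th partial sum in (c) is at most $U$, so (c) follows. □

We now apply the explicit rule in the dual space.

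**Theorem 3.2** *Let $A_i:E\to2^{E^*}$, $i\in\mathbb N$, be maximal monotone operators. Assume that* (i) *$Z=\bigcap_iA_i^{-1}0\neq\emptyset$;* (ii) *the index sequence $\{i(n)\}$ takes every value in $\mathbb N$ infinitely often;* (iii) *$\inf_nr_n>0$. Define*

$$\begin{cases}
x_1\in E,\qquad u_{1,j}=Jx_1\quad(j\in\mathbb N),\\
y_n=Q^{A_{i(n)}}_{r_n}x_n,\\
d_{n,j}=S_{\rho_j}(Jy_n-u_{n,j})\quad(j\le m_n),\\
x_{n+1}=J^{-1}\bigl[Jy_n-\sum_{j\le m_n}\mu_jd_{n,j}\bigr],\\
u_{n+1,j}=u_{n,j}+d_{n,j}\quad(j\le m_n),\\
u_{n+1,j}=Jx_{n+1}\quad(j>m_n).
\end{cases} \tag{3.5}$$

*Then $\{x_n\}$ converges strongly to a point of $Z$. Moreover, for every $z\in Z$,*

$$\sum_n\varphi(y_n,x_n)\le(1+\varepsilon)\varphi(z,x_1),\qquad \sum_n\bigl(\varphi(z,x_{n+1})-\varphi(z,x_n)\bigr)_+\le\frac{\varepsilon}{1-\varepsilon}\varphi(z,x_1).$$

*Proof* Fix $z\in Z$. On $X=E^*$, take $F(x^*)=\|x^*\|^2-2\langle z,x^*\rangle+\|z\|^2$, so that $F(Jx)=\varphi(z,x)\ge0$. The sequences $\{Jx_n\}$ and $\{Jy_n\}$ satisfy (3.1). By Lemma 2.3, we have $\eta=0$ and $\gamma_n\ge\varphi(y_n,x_n)$.

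Theorem 3.1 gives both estimates and shows that $Jx_n$ and $Jy_n$ have a common strong limit. Hence $x_n$ and $y_n$ converge strongly to one point $\bar x$. Along the indices with $i(n)=i$,

$$A_iy_n\ni r_n^{-1}(Jx_n-Jy_n)\to0.$$

The graph of $A_i$ is closed, so $0\in A_i\bar x$ for every $i$. □

Errors that merely tend to zero, as in [14], are allowed in the following unanchored shrinking method.

**Corollary 3.3** *Let $e_n\to0$ in $E$ and $C_1=E$. Replace the second line of (3.5) by*

$$\begin{cases}
q_n=Q^{A_{i(n)}}_{r_n}(x_n+e_n),\\
C_{n+1}=\{v\in C_n:\varphi(v,q_n)\le\varphi(v,x_n+e_n)\},\\
y_n=\Pi_{C_{n+1}}x_n.
\end{cases}$$

*Under assumptions* (i)–(iii)*, all conclusions of Theorem 3.2 remain true.*

*Proof* The inequality defining $C_{n+1}$ is affine in $v$, and it holds on $Z$ by Lemma 2.3. So $y_n$ is well defined, and Lemma 2.3 applies to it. As before, the estimates hold and $x_n,y_n\to\bar x$. Since $\varphi(y_n,q_n)\le\varphi(y_n,x_n+e_n)\to0$, Lemma 2.2 gives $q_n\to\bar x$. Thus $A_{i(n)}q_n\ni r_n^{-1}(J(x_n+e_n)-Jq_n)\to0$, and $\bar x\in Z$. □

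*Remark 3.4* Algorithm (3.5) differs from the earlier ones in the following ways.

1. It uses no anchor, no projection and no weak continuity of $J$.
2. It evaluates one resolvent per step, whereas [14] evaluates infinitely many.
3. The order is restricted only by (ii). Without the correction, even products of three orthogonal projections can diverge in norm [23].
4. Its limit need not be $P_Zx_1$ or $\Pi_Zx_1$.
5. Its storage may grow arbitrarily slowly, but it is unbounded, unlike that of (1.3).

### 3.2 Stability and linear convergence in a Hilbert space

Let $\mathbf H_m=H^{m+1}$, with the Hilbert norm and the closed convex subset given by

$$\|(x,u_1,\dots,u_m)\|^2=\|x\|^2+\sum_{j\le m}\mu_j\|u_j\|^2,\qquad \mathbf K_m=\{(x,u):\|x-u_j\|\le\rho_j\ \text{for } j\le m\}.$$

We call $x$ the leading coordinate. Let $\iota_n:\mathbf H_{m_n}\to\mathbf H_{m_{n+1}}$ append copies of the leading coordinate. This map is linear, sends $\mathbf K_{m_n}$ into $\mathbf K_{m_{n+1}}$, and satisfies

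$$\|\iota_n\mathbf x\|^2\le\frac{\pi_{n+1}}{\pi_n}\|\mathbf x\|^2. \tag{3.6}$$

**Lemma 3.5** *For $(y,u)\in\mathbf H_m$, the equation $x=y-\sum_{j\le m}\mu_jS_{\rho_j}(x-u_j)$ has a unique solution. If $d_j=S_{\rho_j}(x-u_j)$, then $P_{\mathbf K_m}(y,u)=(x,u+d)$.*

*Proof* The map $I-S_\rho$ is the projection onto the closed ball of radius $\rho$ about $0$, so $S_\rho$ is non-expansive. The right-hand side of the equation is therefore a contraction in $x$ with constant at most $\varepsilon$.

The vector $x-u_j-d_j$ is the projection of $x-u_j$ onto the ball of radius $\rho_j$. Hence $(x,u+d)\in\mathbf K_m$, and for every $(z,v)\in\mathbf K_m$,

$$\bigl\langle(y,u)-(x,u+d),\,(z,v)-(x,u+d)\bigr\rangle=\sum_{j\le m}\mu_j\bigl\langle d_j,(z-v_j)-(x-u_j-d_j)\bigr\rangle\le0.$$

This characterizes the projection. □

**Theorem 3.6** *Let $Z\subset H$ be non-empty, and let $\{x_n\}$ follow the implicit rule. Suppose that*

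$$\gamma_n(z):=\|x_n-z\|^2-\|y_n-z\|^2\ge0,\qquad z\in Z,\ n\in\mathbb N.$$

*Then $\{x_n\}$ converges strongly to a point $\bar x$, and for all $z\in Z$ and $k\ge n$,*

$$\|x_k-z\|^2+\sum_{l=n}^{k-1}\gamma_l(z)\le(1+\varepsilon)\|x_n-z\|^2. \tag{3.7}$$

*In particular, $\|x_n-\bar x\|\le3\operatorname{dist}(x_n,Z)$. Suppose also that, for some $\kappa\in(0,1]$, we have $\gamma_n(z)\ge\kappa\operatorname{dist}^2(x_n,Z)$ for all $z\in Z$ and $n\ge n_0$. Then*

$$\operatorname{dist}^2(x_n,Z)\le(1+\varepsilon)\Bigl(1-\frac{\kappa}{1+\varepsilon}\Bigr)^{n-n_0}\operatorname{dist}^2(x_{n_0},Z),\qquad n\ge n_0. \tag{3.8}$$

*Proof* Convergence follows from Theorem 3.1. Put $\mathbf x_n=(x_n,u_{n,1},\dots,u_{n,m_n})$. By Lemma 3.5,

$$\mathbf x_{n+1}=\iota_nP_{\mathbf K_{m_n}}(y_n,u_{n,1},\dots,u_{n,m_n}),$$

so $\mathbf x_n\in\mathbf K_{m_n}$ for all $n$. Let $\mathbf Z_n$ be the set of points of $\mathbf K_{m_n}$ whose leading coordinate $z$ lies in $Z$. Projections are non-expansive, so (3.6) gives

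$$\frac{\|\mathbf x_{n+1}-\iota_n\mathbf z\|^2}{\pi_{n+1}}\le\frac{\|\mathbf x_n-\mathbf z\|^2}{\pi_n}-\frac{\gamma_n(z)}{1+\varepsilon},\qquad\mathbf z\in\mathbf Z_n. \tag{3.9}$$

Given $z\in Z$, take the translate

$$\mathbf z=\mathbf x_n+(z-x_n,\dots,z-x_n).$$

It belongs to $\mathbf Z_n$, and $\|\mathbf x_n-\mathbf z\|^2\le\pi_n\|x_n-z\|^2$. Applying (3.9) successively to $\mathbf z,\iota_n\mathbf z,\dots$ proves (3.7). Letting $k\to\infty$ gives $\|x_n-\bar x\|\le(1+\sqrt{1+\varepsilon})\|x_n-z\|$ for every $z\in Z$.

Finally, let $\Lambda_n=\operatorname{dist}^2(\mathbf x_n,\mathbf Z_n)/\pi_n$. The same translate, together with a comparison of leading coordinates, shows that

$$\Lambda_n\le\operatorname{dist}^2(x_n,Z)\le(1+\varepsilon)\Lambda_n.$$

Under the additional assumption, (3.9) yields $\Lambda_{n+1}\le(1-\kappa/(1+\varepsilon))\Lambda_n$ for $n\ge n_0$. This proves (3.8). □

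**Corollary 3.7** *Assume* (i)–(iii) *of Theorem 3.2 with $E=H$, and use the implicit rule with $y_n=(I+r_nA_{i(n)})^{-1}x_n$. Then $x_n\to\bar x\in Z$, and (3.7) holds. If all $A_i$ equal one operator $A$, and for some $c>0$ we have $\operatorname{dist}(y,Z)\le c\|y^*\|$ whenever $y$ is near $\bar x$ and $y^*\in Ay$, then the convergence is R-linear.*

*Proof* Lemma 2.3 gives $\gamma_n(z)\ge\|x_n-y_n\|^2$, so Theorem 3.6 applies. The limit is identified as in Theorem 3.2. Let $r=\inf_nr_n$. Since $y_n\to\bar x$, the error bound gives $\operatorname{dist}(x_n,Z)\le(1+c/r)\|x_n-y_n\|$ for large $n$. Apply (3.8) with $\kappa=(1+c/r)^{-2}$. □

### 3.3 Limits of Fejér monotone and anchored methods

Let $\mathcal F$ be the class of continuous convex functions $f:E\to\mathbb R$ that attain their minimum.

**Definition 3.8** A *method* starts from a given $x_1\in E$. At step $n$ it chooses a query $(a_n,r_n)\in E\times[0,\infty)$. It receives the point $b_n=Q^{\partial f}_{r_n}a_n$, where $b_n=a_n$ if $r_n=0$, together with $f(b_n)$ and $\partial f(b_n)$. It then chooses $x_{n+1}\in E$. Both choices are arbitrary deterministic functions of the answers received so far. The method is *Fejér monotone* if (1.1) holds with $Z=\operatorname{argmin}f$ for every $f\in\mathcal F$.

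Memory and computation are unrestricted. An algorithm making finitely many queries per iteration is included by repeating its iterates.

**Lemma 3.9** *Fix a method, a proper closed subspace $Y\subset E$, a point $p_0\in E$ and $\delta_0\in(0,1]$. To every decreasing sequence $\{M_n\}$ of closed convex subsets of $Y$ with non-empty intersection, one can assign $f\in\mathcal F$ and points $p_n\to p$ with the following properties, where $\{x_n\}$ denotes the iterates for $f$.*

1. *$\operatorname{argmin}f=p+\bigcap_nM_n$, and $\|p-p_n\|\le2^{-n}\delta_0$ for $n\ge0$.*
2. *The points $p_n$ and $x_{n+1}$ depend only on $M_1,\dots,M_n$.*
3. *For each $n$, the points $x_1,\dots,x_{n+1}$ are also the first iterates for some $f_n\in\mathcal F$ with $p+M_n\subset\operatorname{argmin}f_n$.*

*Proof* Fix a unit vector $e\notin Y$ and put $f_0=0$. Suppose that, for each $k<n$, query $k$ has been answered using a function $f_k$ with $f_k(b_k)>0$. These answers determine $(a_n,r_n)$.

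Let $p_n=p_{n-1}$ if $a_n-p_{n-1}\notin Y$, and $p_n=p_{n-1}+\delta_{n-1}e/2$ otherwise. Put

$$\delta_n=\tfrac12\min\{\delta_{n-1},\operatorname{dist}(a_n-p_n,Y)\}>0,\qquad D_n=\{x:\operatorname{dist}(x,p_n+M_n)\le\delta_n\}.$$

The sets $D_n$ are closed, convex and decreasing, and $a_n\notin D_n$. Let $\lambda_n$ be the largest number in $(0,1]$ such that

$$\lambda_n\operatorname{dist}^2(b_k,D_n)\le\tfrac12f_k(b_k),\qquad k<n. \tag{3.10}$$

Answer query $n$ using

$$f_n=\max\{f_{n-1},\lambda_n\operatorname{dist}^2(\cdot,D_n)\}.$$

This function vanishes exactly on $D_n$. Since $0\le f_n\le\operatorname{dist}^2(\cdot,D_n)$, its subdifferential is $\{0\}$ on $D_n$. Thus $b_n\in D_n$ would imply $a_n=b_n\in D_n$. Hence $f_n(b_n)>0$, and the construction continues.

The points $p_n$ converge to some $p$, with $\|p-p_n\|\le\delta_n\le2^{-n}\delta_0$. It follows that $p+M_n\subset D_n$ and $\bigcap_nD_n=p+\bigcap_nM_n$. Let $f=\sup_nf_n$. This convex function is bounded above by $\|\cdot-q\|^2$ for any $q\in\bigcap_nD_n$, so it is continuous. It is non-negative and vanishes exactly on $\bigcap_nD_n$, which proves 1.

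The functions $\sqrt{f_k}$ and $\sqrt{\lambda_n}\operatorname{dist}(\cdot,D_n)$ are all 1-Lipschitz. By (3.10), $f$ and every $f_n$ with $n\ge k$ therefore agree with $f_k$ on a neighborhood of $b_k$. They have the same value and subdifferential at $b_k$, and by Lemma 2.1 they give the same answer to query $k$. This proves 2 and 3. □

**Theorem 3.10** *Let $E$ be an infinite-dimensional uniformly convex and uniformly smooth Banach space. For every Fejér monotone method there is $f\in\mathcal F$ such that*

$$\liminf_{n\to\infty}\operatorname{dist}(x_n,\operatorname{argmin}f)>0.$$

*Proof* Suppose, to the contrary, that this lower limit is zero for every $f\in\mathcal F$. We divide the proof into four steps.

**Step 1.** There is a family of cones that shrinks slowly to $\{0\}$.

Take $Y$ and $\{\xi_i\}$ from Lemma 2.5. Write $h=\sum_ih_i\xi_i$ for $h\in Y$, and choose $\beta$ with $|h_i|\le\beta\|h\|$ for all $h$ and $i$. For $i\in\mathbb N$ and $s\in[0,1]$, let

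$$\Gamma_{i+s}=\{h\in Y:\ h_k\ge0\ \text{for all }k,\ \ h_k=0\ \text{for }k<i,\ \ sh_i\le(1-s)h_{i+1}\}.$$

The two definitions at an integer agree. The sets $\Gamma_t$, $t\ge1$, are closed convex cones. They decrease with $t$, their intersection is $\{0\}$, and $\xi_1\in\Gamma_1$.

Every $h\in\Gamma_{i+s}$ has the form $\alpha((1-s)\xi_i+s\xi_{i+1})+h'$, with $h'\in\Gamma_{i+1}$ and $0\le\alpha\le h_i+h_{i+1}$. Replacing $s$ by $s'\in[s,1]$ in this expression gives a point of $\Gamma_{i+s'}$. Hence

$$\operatorname{dist}(h,\Gamma_{t'})\le4\beta(t'-t)\|h\|,\qquad h\in\Gamma_t,\quad i\le t\le t'\le i+1. \tag{3.11}$$

**Step 2.** Choice of the parameters.

Let $p_0=x_1-\xi_1$ and $c=\varphi(p_0,x_1)/3>0$. By continuity, there is $\delta_0\in(0,1]$ such that

$$\varphi(p,x_1)-\varphi(p+\xi_1,x_1)\ge2c\qquad\text{whenever }\|p-p_0\|\le\delta_0. \tag{3.12}$$

Put $R=3\|x_1\|+4$, $B=2+4\beta(2R+2)$, and

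$$\omega(\delta)=\sup\{\varphi(z,x):\|x\|\le R,\ \|z-x\|\le\delta\}.$$

Since $\varphi(z,x)\le2\langle z-x,Jz-Jx\rangle$, Lemma 2.1 gives $\omega(\delta)/\delta\to0$ as $\delta\to0$. Divide each interval $[i,i+1]$ into $N_i$ equal parts, where $N_i\,\omega(B/N_i)\le2^{-i}c$. This gives points $1=t_0<t_1<\cdots$ tending to infinity, whose gaps $l_k=t_{k+1}-t_k\le1$ satisfy

$$\sum_{k\ge0}\omega(Bl_k)\le c. \tag{3.13}$$

**Step 3.** Construction of $f$.

We choose integers $1=n_0<n_1<\cdots$ and set $M_n=\Gamma_{t_k}$ for $n_k\le n<n_{k+1}$.

Suppose that $n_0,\dots,n_k$ are chosen. Temporarily set $M_n=\Gamma_{t_k}$ for all $n\ge n_k$, and apply Lemma 3.9. The resulting function has a set of minimizers of the form $p'+\Gamma_{t_k}$. By our assumption, there is $n_{k+1}>n_k$ such that

$$\operatorname{dist}(x_{n_{k+1}},p'+\Gamma_{t_k})\le l_k,\qquad 2^{2-n_{k+1}}\le l_k.$$

Keep the sets $M_n$ with $n<n_{k+1}$, and continue.

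Let $f$ and $p$ correspond to the final sequence $\{M_n\}$. Then $\operatorname{argmin}f=\{p\}$. By property 2 of Lemma 3.9, the points $x_{n_{k+1}}$ and $p_{n_{k+1}-1}$ are the same as in the temporary run. Property 1 then gives $\|p-p'\|\le l_k$, so

$$\operatorname{dist}(x_{n_{k+1}},p+\Gamma_{t_k})\le2l_k.$$

Fejér monotonicity gives $(\|x_n\|-\|p\|)^2\le\varphi(p,x_1)\le(\|p\|+\|x_1\|)^2$. Since $\|p\|\le\|x_1\|+2$, both $\|x_n\|$ and $\|p\|$ are at most $R$. The point $p+h$ of $p+\Gamma_{t_k}$ nearest to $x_{n_{k+1}}$ thus has $\|h\|\le2R+2$. By (3.11),

$$\operatorname{dist}(x_{n_{k+1}},p+\Gamma_{t_{k+1}})\le Bl_k. \tag{3.14}$$

**Step 4.** The iterates stay away from $p$.

Define

$$G_k(x)=\sup_{h\in\Gamma_{t_k}}\bigl[\varphi(p,x)-\varphi(p+h,x)\bigr]=\sup_{h\in\Gamma_{t_k}}\bigl[2\langle h,Jx\rangle+\|p\|^2-\|p+h\|^2\bigr].$$

Then $G_k(x)\le\varphi(p,x)$, and $G_0(x_1)\ge2c$ by (3.12).

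Let $n_k\le n<n_{k+1}$ and $h\in\Gamma_{t_k}$. By property 3 of Lemma 3.9, the inequality $\varphi(z,x_{n+1})\le\varphi(z,x_n)$ holds for $z=p+\lambda h$ and every $\lambda>0$. Letting $\lambda\to\infty$ gives $\langle h,Jx_{n+1}-Jx_n\rangle\ge0$. Hence $G_k(x_{n+1})\ge G_k(x_n)$.

When the cone changes, (3.14) gives

$$G_{k+1}(x_{n_{k+1}})\ge\varphi(p,x_{n_{k+1}})-\omega(Bl_k)\ge G_k(x_{n_{k+1}})-\omega(Bl_k).$$

Together with (3.13), these inequalities show that $\varphi(p,x_n)\ge c$ for all $n$. Since $\varphi(p,x_n)\le\omega(\|x_n-p\|)$, we get $\inf_n\|x_n-p\|>0$. This contradicts our assumption. □

**Corollary 3.11** *Let $E$ be infinite-dimensional. In algorithm (3.1) of [14], make both choices (1.4), and fix the starting point, the parameters and the error sequences. Then there are maximal monotone operators with a common zero for which $\{x_n\}$ does not converge strongly to a common zero.*

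*Proof* Take $A_1=\partial f$, and let all other operators of both families be zero. Each iteration then makes one query. The sets $C_n$ and $Q_n$ are closed and convex and contain $\operatorname{argmin}f$, by Steps 1 and 2 of the proof of [14, Theorem 3.1]. Those steps do not depend on how $w_n$ and $x_n$ are chosen. By Lemma 2.3 the method is Fejér monotone, so Theorem 3.10 applies. □

*Remark 3.12* In $H$, Theorem 3.10 remains true if $\mathcal F$ is replaced by its subclass of functions with 1-Lipschitz gradient. Indeed, the Moreau envelope $\tilde f$ of $f\in\mathcal F$ belongs to that subclass and has the same minimizers. A query $(a,r)$ for $\tilde f$ can be answered from the single query $q=Q^{\partial f}_{1+r}a$, since

$$b=\frac{a+rq}{1+r},\qquad\nabla\tilde f(b)=b-q,\qquad\tilde f(b)=f(q)+\tfrac12\|b-q\|^2.$$

Thus Corollary 3.7 has no counterpart with $\varepsilon=0$ in infinite dimensions. The next result shows that methods which find the nearest solution satisfy no inequality of the form (3.7).

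**Theorem 3.13** *Let $E=H$ with $\dim H\ge3$. Suppose that a method converges strongly to $P_{\operatorname{argmin}f}\,x_1$ for every $f\in\mathcal F$. Then for every $K>0$ there are $f\in\mathcal F$, $z\in\operatorname{argmin}f$ and $k>n$ such that $\|x_k-z\|>K\|x_n-z\|$.*

*Proof* Use Lemma 3.9 with $p_0=x_1$, a small $\delta_0=\delta$, and a plane $Y$ with orthonormal coordinates. Let $M=\{(a,b)\in Y:a\ge1\}$, and let $M'\subset M$ be the segment joining $(1+\delta,0)$ to $(1,\sqrt\delta)$. Then $P_M0=(1,0)$ and $P_{M'}0=(1,\sqrt\delta)$. For any non-empty closed convex set $C$, the map $I-P_C$ is non-expansive, so

$$\|P_{p+C}\,x_1-x_1-P_C0\|\le\|p-x_1\|.$$

For the constant sequence $M,M,\dots$, there is therefore an $n$ with $\|x_n-x_1-(1,0)\|\le2\delta$. Now take $M_k=M$ for $k<n$ and $M_k=M'$ for $k\ge n$. This does not change $x_n$. The new function has the minimizer $z=p+(1+\delta,0)$, and

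$$\|x_n-z\|\le4\delta,\qquad\lim_{k\to\infty}\|x_k-z\|\ge\sqrt\delta-2\delta.$$

Choose $\delta$ so that $\sqrt\delta-2\delta>4K\delta$. □

## 4 Applications

### 4.1 Application to convex minimization problems

The iterates of Nesterov's accelerated method [24] were recently shown to converge weakly [25, 26]. Strongly convergent variants have been studied through Tikhonov regularization; see [27]. Towing gives strong convergence and changes the classical bound by only a factor $1+\varepsilon$.

**Theorem 4.1** *Let $f:H\to\mathbb R$ be convex with an $L$-Lipschitz gradient, and let $z$ be a minimizer. Put $\theta_n=2/(n+1)$ and define*

$$\begin{cases}
\mathbf x_1=\mathbf v_1=(x_1,\dots,x_1)\in\mathbf H_{m_1},\\
\mathbf p_n=(1-\theta_n)\mathbf x_n+\theta_n\mathbf v_n,\\
\hat{\mathbf x}_n=P_{\mathbf K_{m_n}}\bigl[\mathbf p_n-L^{-1}(\nabla f(p_n),0,\dots,0)\bigr],\\
\hat{\mathbf v}_n=\mathbf x_n+\theta_n^{-1}(\hat{\mathbf x}_n-\mathbf x_n),\\
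\mathbf x_{n+1}=\iota_n\hat{\mathbf x}_n,\qquad\mathbf v_{n+1}=\iota_n\hat{\mathbf v}_n,
\end{cases} \tag{4.1}$$

*where $x_n$ and $p_n$ are the leading coordinates of $\mathbf x_n$ and $\mathbf p_n$. Then $\{x_n\}$ converges strongly to a minimizer, and*

$$f(x_{n+1})-f(z)\le\frac{2(1+\varepsilon)L\|x_1-z\|^2}{(n+1)^2}.$$

*Proof* We begin with the standard estimate of [28]. Let $\mathbf q\in\mathbf K_{m_n}$ have leading coordinate $q$. Convexity, the Lipschitz condition and the projection inequality give

$$f(x_{n+1})-f(q)\le\langle\nabla f(p_n),x_{n+1}-q\rangle+\frac L2\|x_{n+1}-p_n\|^2\le\frac L2\bigl(\|\mathbf p_n-\mathbf q\|^2-\|\hat{\mathbf x}_n-\mathbf q\|^2\bigr).$$

Take $\mathbf q=(1-\theta_n)\mathbf x_n+\theta_n\mathbf z$, where $\mathbf z\in\mathbf K_{m_n}$ has leading coordinate $z$. With $\psi_n=f(x_n)-f(z)$, we obtain

$$R_n(\mathbf z):=\frac{(n^2-1)\psi_n-(n+1)^2\psi_{n+1}}{2L}+\|\mathbf v_n-\mathbf z\|^2-\|\hat{\mathbf v}_n-\mathbf z\|^2\ge0. \tag{4.2}$$

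For $\mathbf z=(z,\dots,z)$, write $R_n=R_n(\mathbf z)$ and $W_n=(n^2-1)\psi_n/(2L)+\|\mathbf v_n-\mathbf z\|^2$. By (3.6),

$$\frac{W_{n+1}}{\pi_{n+1}}\le\frac{W_n-R_n}{\pi_n},\qquad\frac{W_1}{\pi_1}\le\|x_1-z\|^2.$$

Hence $\sum_nR_n<\infty$, and $(n+1)^2\psi_{n+1}/(2L)\le W_n\le(1+\varepsilon)\|x_1-z\|^2$. This is the stated bound.

Let $u_{n,j}$ and $v_{n,j}$ be the auxiliary coordinates of $\mathbf x_n$ and $\mathbf v_n$. In (4.2), shift the $j$th auxiliary coordinate of $(z,\dots,z)$ by an arbitrary vector of norm at most $\rho_j$. This gives

$$2\mu_j\rho_j\|v_{n+1,j}-v_{n,j}\|\le R_n,\qquad j\le m_n.$$

So $\{v_{n,j}\}_n$ converges. Since $u_{n+1,j}=(1-\theta_n)u_{n,j}+\theta_nv_{n+1,j}$ and $\sum_n\theta_n=\infty$, the sequence $\{u_{n,j}\}_n$ converges too. Finally, $\|x_n-u_{n,j}\|\le\rho_j$ for $j\le m_n$, so $\{x_n\}$ is a Cauchy sequence. Its limit is a minimizer because $\psi_n\to0$. □

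### 4.2 Application to variational inequalities

Let $C\subset H$ be non-empty, closed and convex, and let $T:C\to H$. We write $\mathrm{VI}(C,T)$ for the set of $x\in C$ with $\langle Tx,y-x\rangle\ge0$ for all $y\in C$. We tow the extragradient step of [29].

**Theorem 4.2** *Let $T$ be $L$-Lipschitz, and suppose that some $z\in C$ satisfies $\langle Ty,y-z\rangle\ge0$ for all $y\in C$. Let $x_1\in C$ and $0<\lambda<1/L$. Use either rule in (3.1) with*

$$q_n=P_C(x_n-\lambda Tx_n),\qquad y_n=P_C(x_n-\lambda Tq_n).$$

*Then $\{x_n\}$ converges strongly to a point of $\mathrm{VI}(C,T)$.*

*Proof* The iterates stay in $C$ by Step 1 of Theorem 3.1. The projection inequality for $y_n$, the assumption on $z$, and then the projection inequality for $q_n$ give

$$\begin{aligned}
\|y_n-z\|^2&\le\|x_n-z\|^2-\|x_n-y_n\|^2+2\lambda\langle Tq_n,q_n-y_n\rangle\\
&\le\|x_n-z\|^2-\|x_n-q_n\|^2-\|q_n-y_n\|^2+2\lambda L\|x_n-q_n\|\,\|q_n-y_n\|\\
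&\le\|x_n-z\|^2-(1-\lambda^2L^2)\|x_n-q_n\|^2.
\end{aligned}$$

By Theorem 3.1 with $F=\|\cdot-z\|^2$, we have $x_n\to\bar x$ and $x_n-q_n\to0$. Hence $\bar x=P_C(\bar x-\lambda T\bar x)$. □

*Remark 4.3* Such a point $z$ exists whenever $T$ is monotone or pseudomonotone and $\mathrm{VI}(C,T)\neq\emptyset$. No weak continuity of $T$ is required, since the proof does not use weak cluster points.

### 4.3 Application to common fixed point problems

The usual convergence theorems for Halpern's method in Banach spaces, such as [30], assume differentiability of the norm. The following result does not.

**Theorem 4.4** *Let $C$ be a closed convex subset of a uniformly convex Banach space, and let $T_i:C\to C$, $i\in\mathbb N$, be continuous. Suppose that some $z\in C$ satisfies $\|T_ix-z\|\le\|x-z\|$ for all $x\in C$ and all $i$. This holds, in particular, for non-expansive mappings with a common fixed point. Let $x_1\in C$, and let $\{i(n)\}$ take every value infinitely often. Then the explicit rule (3.1) with $y_n=T_{i(n)}x_n$ converges strongly to a common fixed point.*

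*Proof* The iterates stay in $C$. Theorem 3.1 with $F=\|\cdot-z\|^2$ shows that $x_n$ and $y_n$ have a common strong limit $\bar x\in C$. Passing to the limit along the indices with $i(n)=i$ gives $T_i\bar x=\bar x$. □

## References

1. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
2. Kamimura, S., Kohsaka, F., Takahashi, W.: Weak and strong convergence theorems for maximal monotone operators in a Banach space. Set-Valued Anal. **12**, 417–429 (2004)
3. Güler, O.: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403–419 (1991)
4. Genel, A., Lindenstrauss, J.: An example concerning fixed points. Isr. J. Math. **22**, 81–86 (1975)
5. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
6. Bùi, M.N., Luo, H., Wang, X.: The Douglas–Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147 (2026)
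7. Bauschke, H.H., Tung, T.T.: Cesàro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)
8. Halpern, B.: Fixed points of nonexpanding maps. Bull. Am. Math. Soc. **73**, 957–961 (1967)
9. Kohsaka, F., Takahashi, W.: Strong convergence of an iterative sequence for maximal monotone operators in a Banach space. Abstr. Appl. Anal. **2004**, 239–249 (2004)
10. Solodov, M.V., Svaiter, B.F.: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189–202 (2000)
11. Kamimura, S., Takahashi, W.: Strong convergence of a proximal-type algorithm in a Banach space. SIAM J. Optim. **13**, 938–945 (2003)
12. Bauschke, H.H., Combettes, P.L.: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248–264 (2001)
13. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
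14. Wei, L., Chen, R., Zhang, Y., Agarwal, R.P.: New shrinking iterative methods for infinite families of monotone operators in a Banach space, computational experiments and applications. J. Inequal. Appl. **2020**, Article ID 67 (2020)
15. Krasnosel'skii, M.A., Pokrovskii, A.V.: Systems with Hysteresis. Springer, Berlin (1989)
16. Moreau, J.J.: Evolution problem associated with a moving convex set in a Hilbert space. J. Differ. Equ. **26**, 347–374 (1977)
17. Moreau, J.J.: Un cas de convergence des itérées d'une contraction d'un espace hilbertien. C. R. Acad. Sci. Paris Sér. A **286**, 143–144 (1978)
18. Adly, S., Attouch, H.: Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. SIAM J. Optim. **30**, 2134–2162 (2020)
19. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
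20. Takahashi, W.: Nonlinear Functional Analysis. Fixed Point Theory and Its Applications. Yokohama Publishers, Yokohama (2000)
21. Xu, H.K.: Inequalities in Banach spaces with applications. Nonlinear Anal. **16**, 1127–1138 (1991)
22. Lindenstrauss, J., Tzafriri, L.: Classical Banach Spaces I. Springer, Berlin (1977)
23. Kopecká, E., Müller, V.: A product of three projections. Stud. Math. **223**, 175–186 (2014)
24. Nesterov, Y.: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372–376 (1983)
25. Jang, U., Ryu, E.K.: Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513 (2025)
26. Boţ, R.I., Fadili, J., Nguyen, D.-K.: The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715 (2025)
27. Attouch, H., László, S.C.: Convex optimization via inertial algorithms with vanishing Tikhonov regularization: fast convergence to the minimum norm solution. Math. Methods Oper. Res. **99**, 307–347 (2024)
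28. Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183–202 (2009)
29. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
30. Shioji, N., Takahashi, W.: Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Am. Math. Soc. **125**, 3641–3645 (1997)
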